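# Targeting After the Bids: A Whole Auction on the Data Budget of One Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

In the targeted sampling model of Hu, Huang, Shen, and Wang, a seller learns the priors of $n$ buyers by sampling from quantile intervals of width at least $\Delta$. Its two extremes are quantile queries ($\Delta=0$) and i.i.d. samples ($\Delta=1$). The known near-optimal auctions in these models collect their data before any bid is seen. We show that a seller who waits for the bids can run the entire auction on the data that those auctions spend on one buyer.

For one item and values in $[0,1]$, we give a dominant-strategy truthful auction that is optimal up to $\epsilon$ and uses $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ targeted samples *in total*. Thus the total number of quantile queries drops from $\tilde\Theta(n\epsilon^{-1})$ to $\tilde\Theta(\epsilon^{-1})$. The total number of i.i.d. samples drops from $\tilde\Theta(n^2\epsilon^{-2})$ to $\tilde\Theta(n\epsilon^{-2})$. Analogous upper bounds hold for all standard families of priors and for every matroid, and polylogarithmically many queries suffice to sell an item to MHR buyers. We also prove that adaptivity alone does not give these savings, and that the query bound fails in general downward-closed environments.

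## 1 Introduction

A town is auctioning one market stall, and ten thousand traders have registered. A data vendor knows what traders of each profile have bid in the past, and charges a fee per lookup. How many lookups must the town buy to earn nearly the optimal revenue?

Myerson's auction [11] ranks the buyers by their ironed virtual values, so it depends on every buyer's prior. The literature therefore counts data per buyer. In the i.i.d. model of Cole and Roughgarden [3], the answer for values in $[0,1]$ is $\tilde\Theta(n\epsilon^{-2})$ samples from each of the $n$ priors [6]. Hu et al. [8] observed that most of these samples land in irrelevant quantiles, and they let the seller aim at a quantile interval of width at least $\Delta$. This lowers the count to $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ per buyer. Even with exact quantile queries, however, the total bill is linear in $n$, and Chen et al. [2] proved this unavoidable for queries fixed in advance.

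Targeting quantiles leaves a second source of waste. The town pays for an accurate picture of every trader, although almost all of them will bid too little to matter. It cannot tell beforehand which ones those are, but it is free to open the envelopes before calling the vendor. *How much data does a near-optimal auction need if the bids can be used to target it?*

There are two obstacles. First, the bids now determine what the seller learns, which may give buyers a reason to lie. Second, the bids do not identify the right winner, since a low bid can carry the highest virtual value.

### 1.1 Our Contributions

**Post-bid auctions.** We keep the oracle and the benchmark of [8], and let the seller call the oracle after receiving the bids. The *budget* is the total number of calls over all buyers, in the worst case over bids and randomness. Truthful bidding must be a dominant strategy for every realization of the data.

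**Upper bounds.** Every multi-buyer bound that [8] proves per buyer also holds as a bound on the total. See Table 1.

| Family | Before the bids [8] | After the bids | After, $\Delta=0$ | After, $\Delta=1$ |
|---|---|---|---|---|
| $[0,1]$-bounded | $n\cdot\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ | $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ | $\tilde\Theta(n\epsilon^{-2})$ |
| $[1,H]$-bounded | $n\cdot\tilde O(H^{1/2}\epsilon^{-1}+n\Delta H\epsilon^{-2})$ | $\tilde O(\epsilon^{-1}+n\Delta H\epsilon^{-2})$ | $\tilde\Theta(\epsilon^{-1})$ | $\tilde\Theta(nH\epsilon^{-2})$ |
| Regular | $n\cdot\tilde O(\epsilon^{-3/2}+n\Delta\epsilon^{-3})$ | $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-3})$ | $\tilde\Theta(\epsilon^{-1})$ | $\tilde\Theta(n\epsilon^{-3})$ |
| MHR | $n\cdot\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ | $\tilde O(\epsilon^{-1}+n\Delta\epsilon^{-2})$ | $\tilde\Theta(1)$ | $\tilde O(n\epsilon^{-2})$ |

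*Table 1. Total number of oracle calls for one item. The regular lower bound at $\Delta=0$ assumes $n\ge\epsilon^{-1}$.*

For bounded values, an $n$-buyer auction therefore needs no more quantile queries than a posted price for one buyer, up to logarithmic factors. With plain i.i.d. samples, the average number of samples per buyer is only polylogarithmic in $n$. For a matroid of rank $k$, the same upper bounds hold with the first term multiplied by $k$.

Waiting also costs nothing when the auction is repeated. The estimates in the general construction can be stored, so any number of single-item auctions together use no more than the "before" column.

The proof has three ingredients.

*Crowding Lemma.* Consider the prices that would clear the market if the supply were $r$ times larger. Raising all virtual values to these prices adds only a $1/r$ fraction to the optimal revenue. Hence a shortlist of $k/\epsilon$ buyers suffices, which extends Ronen's lookahead idea [13] to matroids. Learning all shortlisted priors accurately would still cost $\tilde O(k\epsilon^{-2})$ queries.

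*Lazy Ironing Lemma.* We would like to use rough estimates for low bids and fine estimates for high bids. But ironing is global, so refining the top of a prior can change the virtual value of a low bid. We show that the prior can be shaded, in hindsight, so that every answer computed from a rough estimate is exactly correct.

*Cutoff Lemma.* A bid that would win only if the supply were $r$ times larger needs relative accuracy only about $r\epsilon$. There are about $rk$ such bids, and each costs $\tilde O(1/(r\epsilon))$ queries. Every dyadic scale of $r$ thus costs $\tilde O(k/\epsilon)$.

**Lower bounds.** For bounded values and every $\Delta$, a budget of $\Omega((k+n\Delta)/\epsilon)$ is necessary. This bound grows by a factor $n/k$ if the calls may depend on earlier answers but not on the bids. So the saving in queries comes from the bids, which also addresses a question of Chen et al. [2] on the power of adaptivity. Outside matroids, $\Omega(n/\log n)$ queries can be necessary even with $O(\log n)$ winners and constant $\epsilon$. We do not claim that the exponents of $\epsilon$ are optimal for $0<\Delta<1$, or for MHR priors at $\Delta=1$.

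### 1.2 Related Works

The closest results are those of Hu et al. [8], Chen et al. [2], and Guo et al. [6], all for data collected before the bids. We use dominated empirical distributions, which come from Roughgarden and Schrijvers [14] and from [6]. Our estimator for one prior is a variant of the interval-by-interval estimator of [8]. Step 2 of our main proof is a version of the strong revenue monotonicity of Devanur et al. [4].

Ronen [13] consults the prior after seeing the bids in order to handle correlated values. He introduced the auction that is optimal among the few highest bidders, and showed that it is nearly optimal for independent values. Dobzinski et al. [5] developed these auctions for correlated values, and Chawla et al. [1] extended the basic 2-approximation to matroids. These works assume access to the relevant conditional distributions, whereas our subject is the cost of that access.

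Hartline and Taggart [7] use samples drawn at run time to design non-truthful mechanisms. A different oracle, pricing queries, is studied in [9, 12].

## 2 Preliminaries

### 2.1 Model

There are $n$ buyers with independent nonnegative values $v_i\sim D_i$. The feasible sets of winners are the independent sets of a known loopless matroid of rank $k$. A single item is the case $k=1$. We write $\mathrm{Opt}(\mathbf D)$ for the supremum of the expected revenue over auctions that are dominant strategy incentive compatible (DSIC) and ex post individually rational (IR), with nonnegative payments.

Let $q_i(p)=\Pr[v_i\ge p]$, and for $u\in(0,1]$ let $V_i(u)=\max\{p:q_i(p)\ge u\}$. Thus $V_i(u)\ge p$ if and only if $u\le q_i(p)$. A prior is *regular* if $uV_i(u)$ is concave. It is *MHR* if $q_i$ is log-concave, which implies regularity.

**Oracle.** A call names a buyer $i$ and a quantile interval of length at least $\Delta$. It returns $V_i(U)$ for a hidden $U$ that is uniform in the interval. Each buyer has a *tape* of independent uniform numbers, and the $j$-th call about that buyer uses the $j$-th number to draw $U$.

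**Post-bid auctions.** A post-bid auction with budget $N$ receives the bids, makes at most $N$ calls in total, and then chooses winners and payments. It is *truthful* if it is DSIC and IR for every fixing of the tapes and of its own coins. Its expected revenue averages over values, tapes, and coins.

The notation $\tilde O$ hides factors polylogarithmic in $n$, $H$, and the inverses of the accuracy parameters.

### 2.2 Technical Preliminaries

**Matroids.** See [15] for standard facts. Let $\mathrm{rk}$ be the rank function, and let
$$\mathcal P=\{x\ge0: x(A)\le \mathrm{rk}(A)\text{ for all }A\}.$$
For $w\in\mathbb R_+^n$, write $\{w>c\}$ for $\{i:w_i>c\}$. The maximum weight of an independent set is
$$F(w)=\max_{x\in\mathcal P}\langle x,w\rangle=\int_0^\infty \mathrm{rk}\{w>c\}\,dc. \tag{1}$$
The *threshold* of buyer $i$, which does not depend on $w_i$, is
$$\theta_i(w)=\min\big\{c\ge0:\ i\notin \mathrm{span}\{j\ne i:w_j>c\}\big\}.$$

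**Lemma 2.1.** *For all $w\ge0$:*

*(a) $F(w)=F(w_{-i},0)+(w_i-\theta_i(w))^+$;*

*(b) $\sum_i(w_i-\theta_i(w))^+\le F(w)$;*

*(c) $\langle x,\theta(w)\rangle\le F(w)$ for all $x\in\mathcal P$.*

*Proof.* Compare level sets in (1). Deleting $i$ lowers the rank of $\{w>c\}$ exactly when $\theta_i(w)\le c<w_i$, which gives (a). The elements with this property form an independent subset of $\{w>c\}$, which gives (b). Finally, $\{\theta(w)>c\}\subseteq\mathrm{span}\{w>c\}$, which gives (c). ∎

**Profit functions.** For $f:(0,\infty)\to[0,1]$ with bounded support and a cost $c\ge0$, define
$$\pi_f(c)=\sup_{p>0}\ (p-c)^+f(p).$$
For a random variable $X$, define $\pi_X(c)=\mathbf E(X-c)^+$. The function $\pi_f$ is convex, nonincreasing, 1-Lipschitz, and eventually zero. So there is a bounded random variable $\Phi_f\ge0$ with $\pi_{\Phi_f}=\pi_f$. Taking right derivatives shows $\Pr[\Phi_f>c]\le\sup_{p>c}f(p)$.

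When $f=q_i$, the variable $\Phi_f$ has the law of the positive part of buyer $i$'s ironed virtual value. Myerson's theorem [11] states that, for priors with bounded supports,
$$\mathrm{Opt}(\mathbf D)=\mathbf E\,F(\Phi_{q_1},\dots,\Phi_{q_n}), \tag{2}$$
where the coordinates are independent.

A *step function* will always be left-continuous, with finitely many steps and bounded support. Let $p_f(c)$ be the largest price attaining $\pi_f(c)$. If $\pi_f(c)=0$, set $p_f(c)=\infty$ and $f(\infty)=0$. Here $\pi_f$ is the upper envelope of finitely many lines, and among tied prices the largest has the flattest line. Hence $p_f$ is nondecreasing, right-continuous, and finitely valued, and
$$\Pr[\Phi_f>c]=f(p_f(c)). \tag{3}$$
The *score* of a bid $b$ is $s_f(b)=\min\{c\ge0:p_f(c)>b\}$. It is nondecreasing in $b$, and $s_f(b)>c$ if and only if $b\ge p_f(c)$.

**Lemma 2.2 (Interpolation).** *Let $X,X'$ be bounded nonnegative random vectors with independent coordinates. Let $W^a$ have independent coordinates, where $W^a_i$ is a copy of $X_i$ with probability $a$ and of $X_i'$ otherwise. Then $\Psi(a)=\mathbf EF(W^a)$ satisfies*
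$$\Psi'(a)=\sum_i\mathbf E\big[(\pi_{X_i}-\pi_{X'_i})(\theta_i(W^a))\big].$$
*Moreover, if $\beta\in[0,1]$ and $\pi_{X_i'}\ge\beta\pi_{X_i}$ for all $i$, then $\mathbf EF(X')\ge\beta\,\mathbf EF(X)$.*

*Proof.* The expectation is multilinear in the laws of the coordinates, so the formula follows from Lemma 2.1(a). For the second claim, keep each coordinate of $X$ independently with probability $\beta$ and zero it otherwise. This multiplies each $\pi_{X_i}$ by $\beta$ and retains at least a $\beta$ fraction of $\mathbf EF(X)$. Now apply the formula to the thinned vector and $X'$. ∎

**Estimating one prior.** The next lemma is proved in Appendix A.1.

**Lemma 2.3.** *Let $\alpha,\zeta,\delta\in(0,\frac12]$. A fixed list of $\tilde O(\alpha^{-1}(1+\Delta/\zeta))$ calls about a prior with quantile function $q$ yields a nonincreasing step function $\tilde q$ whose nonzero values are at least $\zeta/4$. With probability at least $1-\delta$,*
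$$(1-\alpha)(q(p)-\zeta)\le\tilde q(p)\le q(p)\qquad\text{for all }p>0.$$

## 3 Upper Bounds: Key Ingredients and the Post-Bid Auction

**Theorem 3.1.** *For every matroid of rank $k$, every $\Delta\in[0,1]$, and every $\epsilon\in(0,\frac12]$, a truthful post-bid auction has expected revenue at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$:*

1. *with budget $\tilde O(k\epsilon^{-1}+n\Delta\epsilon^{-3})$ for regular priors;*
2. *with budget $\tilde O(k\epsilon^{-1}+n\Delta\epsilon^{-2})$ for MHR priors;*
3. *with budget $\tilde O(k\epsilon^{-1}+n\Delta H\epsilon^{-2})$ for $[1,H]$-bounded priors.*

*For $[0,1]$-bounded priors, budget $\tilde O(k\epsilon^{-1}+n\Delta\epsilon^{-2})$ gives expected revenue at least $\mathrm{Opt}(\mathbf D)-\epsilon k$. In all cases the calls are made in two nonadaptive batches.*

We derive this from a statement about arbitrary priors. Let $z$ maximize $\sum_i\ln z_i$ over $\mathcal P$. For one item, $z_i=1/n$. First-order optimality gives
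$$\sum_i x_i/z_i\le n\qquad\text{for all }x\in\mathcal P, \tag{4}$$
and in particular $z_i\ge1/n$. Let $\mathbf D^\eta$ be the product prior with quantiles $q_i^\eta(p)=(q_i(p)-\eta z_i)^+$ for $p>0$. That is, the top $\eta z_i$ mass of each prior is moved to zero.

**Theorem 3.2.** *For all $\epsilon,\eta\in(0,\frac12]$ there is a truthful two-batch auction with budget $\tilde O\big((k+n\Delta/\eta)/\epsilon\big)$ whose expected revenue is at least $(1-\epsilon)\mathrm{Opt}(\mathbf D^\eta)$ on every product prior $\mathbf D$.*

**Lemma 3.3.** *We have $\mathrm{Opt}(\mathbf D^\eta)\ge(1-3\epsilon)\mathrm{Opt}(\mathbf D)$ for regular priors with $\eta=\epsilon^2$, for MHR priors with $\eta=\epsilon$, and for $[1,H]$-bounded priors with $\eta=\epsilon/H$. For $[0,1]$-bounded priors, $\mathrm{Opt}(\mathbf D^\epsilon)\ge\mathrm{Opt}(\mathbf D)-\epsilon k$.*

Lemma 3.3 is proved in Appendix A.2. Together with Theorem 3.2, it gives Theorem 3.1 after rescaling $\epsilon$. The next three subsections develop the ingredients, and Section 3.4 proves Theorem 3.2.

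### 3.1 Ingredient 1: Crowding Lemma

For $x\in r\mathcal P$, call a set $A$ *tight* if $x(A)=r\cdot\mathrm{rk}(A)$. By submodularity, unions of tight sets are tight. A pair $(\tau,x)$ of nonnegative vectors *clears at scale $r$* if $x\in r\mathcal P$ and $\{\tau>c\}$ is tight for every $c\ge0$. One may read $\tau$ as prices and $x$ as the demand served by an $r$-fold supply. Let $\vee$ denote the coordinatewise maximum.

**Lemma 3.4 (Crowding Lemma).** *Let $(\tau,x)$ clear at scale $r$. Let $W\ge0$ be bounded with independent coordinates, and suppose $\pi_{W_i}(c)\ge\kappa x_i(\tau_i-c)$ for all $i$ and all $c\ge0$. Then:*

*(a) $\mathbf EF(W\vee\tau)-\mathbf EF(W)\le\frac1{\kappa r}\mathbf EF(W)$;*

*(b) $\mathbf E\sum_i\mathbf 1[W_i>\theta_i(W)]\,(\tau_i-\theta_i(W))^+\le\frac4{\kappa r}\mathbf EF(W)$.*

*Proof.* (a) Fix $w$ and $c$. Let $A=\{\tau>c\}$ and $C=\mathrm{span}\{w>c\}$. Since $A$ is tight and $x\in r\mathcal P$,
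$$\mathrm{rk}(A\cup C)-\mathrm{rk}(C)\le\mathrm{rk}(A)-\mathrm{rk}(A\cap C)\le x(A\setminus C)/r.$$
Every $i\in A\setminus C$ satisfies $\theta_i(w)\le c<\tau_i$. Integrating over $c$ gives
$$F(w\vee\tau)-F(w)\le\frac1r\sum_ix_i(\tau_i-\theta_i(w))^+\le\frac1{\kappa r}\sum_i\pi_{W_i}(\theta_i(w)).$$
Put $w=W$. Since $W_i$ is independent of $\theta_i(W)$, the last sum has expectation $\mathbf E\sum_i(W_i-\theta_i(W))^+$. Lemma 2.1(b) finishes the proof.

(b) Mark each coordinate independently with probability $\frac12$, and obtain $W'$ by zeroing the marked coordinates of $W$. Let $I$ be the set of marked $i$ with $W_i>\theta_i(W)$.

Fix $c$. Start from $\{W'>c\}$ and add the elements of $\{i\in I:\theta_i(W)\le c<\tau_i\}$ in decreasing order of $W_i$. When $i$ is added, every element $j$ already present has $j\ne i$ and $W_j>\theta_i(W)$. By the definition of $\theta_i$, each addition raises the rank. Integrating over $c$,
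$$\sum_{i\in I}(\tau_i-\theta_i(W))^+\le F(W'\vee\tau)-F(W').$$
The expectation of the left side is half of the quantity in (b). The vector $W'$ satisfies the hypothesis with $\kappa/2$, so by (a) the expectation of the right side is at most $\frac2{\kappa r}\mathbf EF(W)$. ∎

**The shortlist.** Let $r$ be a positive integer. By the matroid union theorem [15], the sets $I$ with $\mathbf 1_I\in r\mathcal P$ are exactly the unions of $r$ independent sets, and they form a matroid.

Order the buyers by decreasing bid, breaking ties by index. The *shortlist* $S$ is the greedy basis of the union matroid. For $j\notin S$, let $C_j$ be the unique circuit of the union matroid in $S\cup\{j\}$. For $i\in S$, define the *floor*
$$\tau_i=\max\{b_j:j\notin S,\ i\in C_j\},$$
where an empty maximum is zero. Set $\tau_j=0$ for $j\notin S$. For one item, $S$ holds the $r$ highest bids and the floor is the next bid.

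**Lemma 3.5.** *(a) The pair $(\tau,\mathbf 1_S)$ clears at scale $r$.*

*(b) If $0\le w\le b$, then $F(w)\le F(w_S\vee\tau)$, where $w_S$ is $w$ zeroed outside $S$.*

*(c) The set $S$ and the bids outside it determine, for each $i\in S$, a ray $A_i$ equal to $[\tau_i,\infty)$ or $(\tau_i,\infty)$. With the outside bids fixed, the shortlist is $S$ if and only if $b_i\in A_i$ for all $i\in S$.*

*Proof.* Minimality of $C_j$ gives
$$|C_j|-1\ge r\cdot\mathrm{rk}(C_j)\ge r\cdot\mathrm{rk}(C_j\setminus\{j\})\ge|C_j|-1.$$
So $C_j\setminus\{j\}$ is tight and spans $j$ in the original matroid. The set $\{\tau>c\}$ is the union of these sets over all $j\notin S$ with $b_j>c$. It is therefore tight and spans all such $j$. This proves (a), and (b) follows from (1).

A basis is the greedy basis exactly when every $j$ outside it comes last in $C_j$. This is a separate lower bound on the bid of each $i\in S$, which proves (c). ∎

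### 3.2 Ingredient 2: Lazy Ironing Lemma

A *ladder* is a sequence of nonincreasing step functions $g_1\le\dots\le g_L\le1$ with $g_{\ell+1}\le\exp(2^{-\ell})g_\ell$. These functions have a common support $(0,\bar p]$, and
$$g_L\le\rho_\ell\, g_\ell,\qquad\text{where }\rho_\ell=\exp(2^{1-\ell}).$$
Given *cutoffs* $t_1,\dots,t_{L-1}\ge0$ and $t_L=\infty$, the *level* of $b\ge0$ is
$$\ell(b)=\min\{\ell:\min(b,\bar p)\le t_\ell\}.$$
The level is nondecreasing in $b$ and can be computed from $g_1$ and the cutoffs.

**Lemma 3.6 (Lazy Ironing Lemma).** *To every ladder and choice of cutoffs one can assign a step function $h\le g_L$ such that:*

*(a) $h(p)\ge\exp(-6\cdot2^{-\ell(p)})\,g_L(p)$ for all $p$, and $h(p)=g_L(p)$ if $\ell(p)=L$;*

*(b) the score $s_h(b)$ is determined by $b$, the cutoffs, and $g_1,\dots,g_{\ell(b)}$.*

*Proof.* Assume $\bar p>0$, since otherwise $h=0$ works. The levels partition $(0,\bar p]$ into consecutive intervals $I_\ell$, which we call bands. We ignore empty bands. For a set $I$ of prices, write $\pi_f^I(c)=\max_{p\in I}(p-c)^+f(p)$.

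We set $h=\lambda_\ell g_\ell$ on $I_\ell$, choosing the factors $\lambda_\ell$ from the last band backward. For the last band, let $\lambda_\ell=1$ and $c_\ell=\bar p$.

For any earlier band, the later bands form the interval $U_\ell=(t_\ell,\bar p]$, on which $h$ is already defined. Let
$$c_\ell=\min\big\{c\ge0:\ \pi_{g_\ell}^{I_\ell}(c)\le\rho_\ell\,\pi_{g_\ell}^{U_\ell}(c)\big\},\qquad \lambda_\ell=\frac{\pi_h^{U_\ell}(c_\ell)}{\rho_\ell\,\pi_{g_\ell}^{U_\ell}(c_\ell)}.$$
We have $c_\ell\le t_\ell<\bar p$, so the denominator is positive. The point of this choice is that $c_\ell$ uses only $g_\ell$ and the cutoffs, although $\lambda_\ell$ uses the finer functions.

On $U_\ell$ we have $(\min_{j>\ell}\lambda_j)\,g_\ell\le h\le g_L\le\rho_\ell g_\ell$. By backward induction,
$$1\ge\lambda_\ell\ge\prod_{j\ge\ell}\rho_j^{-1}\ge\exp(-4\cdot2^{-\ell}).$$
Together with $g_\ell\ge g_L/\rho_\ell$, this proves (a).

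For (b), take a band other than the last, and consider the ratio $\pi_h^{I_\ell}(c)/\pi_h^{U_\ell}(c)$ for $c\in[0,\bar p)$. For $c<p<p'$, the fraction $(p-c)/(p'-c)$ strictly decreases in $c$. So the ratio strictly decreases on $[0,t_\ell]$, and it vanishes afterward. By the choice of $\lambda_\ell$, it is at most 1 at $c_\ell$, with equality if $c_\ell>0$. Hence it exceeds 1 exactly when $c<c_\ell$.

It follows that, for $c<\bar p$, the price $p_h(c)$ lies in the first band with $c<c_\ell$. Within that band it is the largest maximizer of $(p-c)g_\ell(p)$, whatever the value of $\lambda_\ell$. If the band has index above $\ell(b)$, then $p_h(c)>b$. For $c\ge\bar p$ we have $p_h(c)=\infty$. So $g_1,\dots,g_{\ell(b)}$ decide, for every $c$, whether $p_h(c)>b$. ∎

### 3.3 Ingredient 3: Cutoff Lemma

The cutoffs will be clearing prices computed from the roughest estimates.

**Lemma 3.7.** *Given nonincreasing step functions $f_1,\dots,f_n$ and $r>0$, one can compute a pair $(t,x)$ that clears at scale $r$ and satisfies $x_i\ge f_i(t_i+)$ for all $i$, and $x_i\le f_i(t_i)$ whenever $t_i>0$.*

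*Proof.* Start with $x=0$ and scan the jump points $p$ of all the functions in decreasing order. At $p$, take the unfrozen buyers in index order, and raise each $x_i$ as far as $x_i\le f_i(p)$ and $x\in r\mathcal P$ allow. Then freeze every unfrozen member $i$ of the maximal tight set, and put $t_i=p$. Buyers who are never frozen get $t_i=0$.

After each step the frozen buyers form a tight set, and every unfrozen buyer has $x_i=f_i(p)$. The claims follow. ∎

Now suppose that each buyer $i$ has a ladder $(g_{i,\ell})_{\ell\le L}$. For each $\ell<L$, apply Lemma 3.7 to $g_{1,1},\dots,g_{n,1}$ at scale $2^{L-\ell}$. Call the result $(t_{i,\ell},x_{i,\ell})_{i\le n}$. Let $h_i$ be given by Lemma 3.6 with the cutoffs $t_{i,\ell}$. Let $G$ and $Y$ be vectors with independent coordinates $G_i\sim\Phi_{g_{i,L}}$ and $Y_i\sim\Phi_{h_i}$.

**Lemma 3.8 (Cutoff Lemma).** *If $500\,L\,2^{-L}\ln(n/\epsilon)\le\epsilon$, then $\mathbf EF(Y)\ge(1-2\epsilon)\mathbf EF(G)$.*

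*Proof.* Fix $i$ and $c$ with $\pi_{G_i}(c)>0$, and let $p=p_{g_{i,L}}(c)$. If $p$ has level $L$, it earns the same profit under $h_i$ as under $g_{i,L}$. If it has level $\ell<L$, then $p\le t_{i,\ell}$, and by Lemma 3.6(a) it loses at most a $6\cdot2^{-\ell}$ fraction of its profit. Using (3), we get for every $c$
$$0\le\pi_{G_i}(c)-\pi_{Y_i}(c)\le\Pr[G_i>c]\sum_{\ell<L}6\cdot2^{-\ell}(t_{i,\ell}-c)^+.$$

Apply Lemma 2.2 with $X=G$ and $X'=Y$. Then $\Psi$ is nondecreasing, and $\Pr[G_i>c]\le\Pr[W_i^a>c]/a$. Since $h_i\ge e^{-3}g_{i,1}$, Lemma 3.7 gives
$$\pi_{W_i^a}(c)\ge\pi_{Y_i}(c)\ge e^{-3}x_{i,\ell}(t_{i,\ell}-c).$$
So Lemma 3.4(b) applies to $W^a$ at each scale $2^{L-\ell}$, with $\kappa=e^{-3}$. Writing $\theta_i$ for $\theta_i(W^a)$,
$$\Psi'(a)\le\frac1a\sum_{\ell<L}6\cdot2^{-\ell}\ \mathbf E\sum_i\mathbf 1[W_i^a>\theta_i](t_{i,\ell}-\theta_i)^+\le\frac{24e^3L\,2^{-L}}a\,\Psi(1).$$
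We also have $\Psi'(a)\le\sum_i\mathbf EG_i\le n\Psi(1)$. Integrate the second bound over $[0,\epsilon/n]$ and the first over $[\epsilon/n,1]$. Since $24e^3<500$, this gives $\Psi(1)-\Psi(0)\le2\epsilon\Psi(1)$. ∎

### 3.4 Proof of Theorem 3.2

Let $L$ be the least positive integer satisfying the hypothesis of Lemma 3.8, so that $2^L=\tilde O(1/\epsilon)$. Define
$$\omega_i=1+\frac{\Delta}{\eta z_i},\qquad B=k+\frac{n\Delta}\eta,\qquad \Gamma=1+432L+\log_2\frac n\epsilon.$$
By (4), $\langle x,\omega\rangle\le B$ for every $x\in\mathcal P$. In particular, $\omega_i\le B$.

**Estimates.** For each $i$ and $\ell\le L$, let $\tilde q_{i,\ell}$ be the output of Lemma 2.3 with
$$\alpha_\ell=2^{-\ell-2},\qquad\zeta_i=\eta z_i/2,\qquad\delta=\epsilon/(nL).$$
The estimates of buyer $i$ use consecutive segments of its tape. They are therefore defined whether or not the auction buys them, and they do not depend on the bids. Estimate $\ell$ costs $\tilde O(2^\ell\omega_i)$ calls.

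**Ladders.** For a shortlisted buyer $i$, we turn these into estimates of the prior conditioned on $A_i$. Let $\tilde m_{i,\ell}$ be $\tilde q_{i,\ell}(\tau_i)$ if $A_i$ is closed and $\tilde q_{i,\ell}(\tau_i+)$ if it is open, with the convention $\tilde q_{i,\ell}(0)=1$. Put
$$\hat m_{i,\ell}=\frac{\tilde m_{i,\ell}}{1-\alpha_\ell}+\zeta_i,\qquad f_{i,\ell}(p)=\begin{cases}1,&p\le\tau_i,\\ \tilde q_{i,\ell}(p)/\hat m_{i,\ell},&p>\tau_i.\end{cases} \tag{5}$$
Clip these functions into a ladder:
$$g_{i,1}=f_{i,1},\qquad g_{i,\ell+1}=\max\big\{g_{i,\ell},\ \min\{f_{i,\ell+1},\ \exp(2^{-\ell})g_{i,\ell}\}\big\}.$$
Buyers outside the shortlist get the zero ladder, and hence score zero.

> **Algorithm 1: Post-bid auction with lazy ironing**
>
> 1. Compute the shortlist $S$ at scale $2^L$, with its floors $\tau_i$ and rays $A_i$.
> 2. *(First batch.)* Buy $\tilde q_{i,1}$ for each $i\in S$. Compute the cutoffs of Section 3.3.
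> 3. For $i\in S$, let $\ell_i$ be the level of $b_i$, and let $K_i=2^{\ell_i}\omega_i$ be its *load*. Call $i$ *blocked* if $\sum_{j\in S\setminus\{i\}}K_j>\Gamma2^LB$. If all of $S$ is blocked, stop with no winners.
> 4. *(Second batch.)* For each $i\in S$, buy $\tilde q_{i,2},\dots,\tilde q_{i,\ell_i}$ and compute $s_i=s_{h_i}(b_i)$ by Lemma 3.6(b).
> 5. Run the greedy algorithm of the original matroid on the positive scores, breaking ties by index, to get a set $T$. The unblocked members of $T$ win and pay their threshold bids.

**Budget.** The first batch costs $\tilde O(\langle\mathbf 1_S,\omega\rangle)=\tilde O(2^LB)$. The second is bought only if some shortlisted buyer is unblocked, and then $\sum_{i\in S}K_i\le(\Gamma+1)2^LB$. So the budget is $\tilde O(B/\epsilon)$ on every input.

**Truthfulness.** Fix the tapes and $b_{-i}$, and suppose that $i$ is shortlisted at some bid. By Lemma 3.5(c), raising a shortlisted bid changes neither $S$ nor the floors and rays. So $i$ is shortlisted exactly for the bids in $A_i$. All these bids produce the same ladders and cutoffs, and the same loads and scores for the other buyers. In particular, they agree on whether $i$ is blocked.

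Let $\theta_i=\theta_i(s)$. The greedy algorithm picks $i$ if $s_i>\theta_i$ and rejects it if $s_i<\theta_i$. The outcome of a tie depends only on the other scores, and a tie at zero loses. So, for $b_i\in A_i$,
$$i\in T\iff b_i\ge p_i^*,\qquad\text{where }p_i^*\text{ is }p_{h_i}(\theta_i)\text{ or }p_{h_i}(\theta_i-). \tag{6}$$
The allocation is monotone, and a winner pays $\max\{\tau_i,p_i^*\}$. This is DSIC and IR. Computing the payment needs no further calls, because Lemma 3.6(b) gives the score of every bid below $b_i$.

**Revenue.** With probability at least $1-\epsilon$, all $nL$ estimates satisfy the guarantee of Lemma 2.3. Fix such tapes.

Let $\Phi_i\sim\Phi_{q_i^\eta}$. Since $\Pr[\Phi_i>c]\le\Pr[v_i>c]$, we may couple each $\Phi_i$ with $v_i$, independently across buyers, so that $\Phi_i\le v_i$. By (2), $\mathbf EF(\Phi)=\mathrm{Opt}(\mathbf D^\eta)$.

Now condition on $S$ and the values outside it. Probabilities and expectations in Steps 1–3 are conditional. By Lemma 3.5(c), the shortlisted values are independent, and $v_i$ follows $D_i$ conditioned on $A_i$. Let $m_i=D_i(A_i)$, which is positive almost surely.

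The guarantee of Lemma 2.3 gives $m_i\le\hat m_{i,\ell}\le(m_i+\zeta_i)/(1-\alpha_\ell)$. We also have $(1-\alpha_\ell)^2\ge\exp(-2^{-\ell})$, and $\frac{q-\zeta}{m+\zeta}\ge\frac{q-2\zeta}m$ whenever $q\le m$. These facts give the following bounds for $f_{i,\ell}$, and by induction the clipping preserves them:
$$\exp(-2^{-\ell})\,\frac{q_i^\eta(p)}{m_i}\le g_{i,\ell}(p)\le\frac{q_i(p)}{m_i}\qquad\text{for }p>\tau_i. \tag{7}$$
In particular, $h_i(p)\le\Pr[v_i\ge p]$ for all $p>0$.

*Step 1: blocking is rare.* We claim that $\Pr[\ell_i>\ell]\le36x_{i,\ell}$ for $i\in S$ and $\ell<L$. Let $t=t_{i,\ell}$. The event requires $v_i>t$ and $g_{i,1}(t+)>0$.

If $t<\tau_i$, then $x_{i,\ell}\ge g_{i,1}(t+)=1$. Otherwise we may assume that $y=\tilde q_{i,1}(t+)$ is positive, so $m_i\ge y\ge\zeta_i/4$. Then $q_i(t+)\le6y$ and $\hat m_{i,1}\le6m_i$. Hence
$$\Pr[v_i>t]=\frac{q_i(t+)}{m_i}\le\frac{36y}{\hat m_{i,1}}=36\,g_{i,1}(t+)\le36x_{i,\ell},$$
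which proves the claim. It follows that
$$\mathbf E\sum_{i\in S}K_i\le2\cdot2^LB+\sum_{\ell<L}2^{\ell+1}\cdot36\cdot2^{L-\ell}B\le72L\,2^LB.$$
The loads are independent and lie in $[0,2^LB]$. A sum $X$ of independent $[0,1]$ variables satisfies the Chernoff bound $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\mathbf EX$. Therefore
$$\Pr\Big[\sum_{i\in S}K_i>(\Gamma-1)2^LB\Big]\le\epsilon/n. \tag{8}$$

*Step 2: the revenue is at least $(1-\epsilon)\mathbf EF(Y)$.* By (3),
$$\Pr[Y_i>c]=h_i(p_{h_i}(c))\le\Pr[v_i\ge p_{h_i}(c)]=\Pr[s_i>c].$$
So we may couple $Y_i$ with $v_i$, independently across buyers, so that $Y_i\le s_i$.

Fix $i\in S$ and $v_{-i}$. If the price $p_i^*$ in (6) is infinite, then $i\notin T$. If it is finite, then $p_i^*\ge\theta_i$ and $(p_i^*-\theta_i)h_i(p_i^*)=\pi_{Y_i}(\theta_i)$. Therefore
$$\mathbf E\big[\max\{Y_i,\theta_i\}\mathbf 1[i\in T]\big]\le\theta_i\Pr[v_i\ge p_i^*]+\pi_{Y_i}(\theta_i)\le p_i^*\Pr[v_i\ge p_i^*].$$
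Whether $i$ is blocked depends only on $v_{-i}$. So the expected revenue is at least the expectation of the sum of $\max\{Y_i,\theta_i\}$ over the unblocked $i\in T$.

We next show that $\sum_{i\in T}\max\{Y_i,\theta_i\}\ge F(Y)$. Let $j\notin T$ have $Y_j>c\ge0$, so that $s_j>c$. The greedy algorithm rejected $j$, so $j$ lies on a circuit whose other members are in $T$ and have scores above $c$. Each such member $i$ is spanned by the rest of the circuit, and thus $\theta_i>c$. Hence $\{Y>c\}$ is spanned by $\{i\in T:\max\{Y_i,\theta_i\}>c\}$, and (1) gives the inequality.

If anyone is blocked, the total load exceeds $\Gamma2^LB$. Then, for every $i$, the loads of the buyers other than $i$ sum to more than $(\Gamma-1)2^LB$. That event is independent of $Y_i$. Using $F(Y)\le\sum_iY_i$ and (8), the expected revenue is at least
$$\mathbf EF(Y)-\frac\epsilon n\sum_i\mathbf EY_i\ge(1-\epsilon)\mathbf EF(Y).$$

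*Step 3: $\mathbf EF(G)\ge(1-\epsilon)\mathbf EF(\Phi)$.* Let $\beta=\exp(-2^{-L})$ and $i\in S$. For $c\ge\tau_i$, (7) gives
$$\pi_{G_i}(c)\ge\beta\,\pi_{q_i^\eta}(c)/m_i\ge\beta\,\mathbf E(\Phi_i-c)^+.$$
Hence $\pi_{G_i\vee\tau_i}\ge\beta\pi_{\Phi_i\vee\tau_i}$ for $c\ge\tau_i$. The same holds for $c<\tau_i$, because both profit functions have slope $-1$ there.

Also, $\pi_{G_i}(c)\ge\tau_i-c$, since $g_{i,L}=1$ on $(0,\tau_i]$. Applying Lemmas 3.5(b), 2.2, and 3.4(a) in turn,
$$\mathbf EF(\Phi)\le\mathbf EF(\Phi_S\vee\tau)\le\beta^{-1}\mathbf EF(G\vee\tau)\le\beta^{-1}(1+2^{-L})\,\mathbf EF(G).$$
This proves the step, because $\beta/(1+2^{-L})\ge1-2^{1-L}\ge1-\epsilon$.

Combine Step 2, Lemma 3.8, and Step 3, and then average over the conditioning and the tapes. The expected revenue is at least $(1-5\epsilon)\mathrm{Opt}(\mathbf D^\eta)$. Rescaling $\epsilon$ proves Theorem 3.2. ∎

## 4 MHR Priors: Polylogarithmically Many Queries

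For MHR priors the shortlist can be exponentially shorter, and scores can be found by binary search.

**Theorem 4.1.** *For MHR priors and $\Delta=0$, a truthful post-bid auction earns at least $(1-\epsilon)\mathrm{Opt}(\mathbf D)$ with budget $O\big(k\log\frac1\epsilon\cdot\log\frac{\log(4n)}\epsilon\big)$.*

*Proof.* Use the shortlist at scale $r=\lceil128\ln\frac1\epsilon\rceil$. Set $\eta=\alpha=\epsilon$ and $\zeta_i=\eta z_i/2$. For buyer $i$, take the grid $u_j=(1-\epsilon)^j$ for $j=0,\dots,J$, stopping at the first point that is at most $\zeta_i$. Then $J=O(\epsilon^{-1}\log(n/\epsilon))$.

Let $\tilde q_i$ be $q_i$ rounded down to the grid, or to zero below the grid. It satisfies the guarantees of Lemma 2.3 with certainty. Wherever it is positive, it is at least $\max\{q_i,\zeta_i\}/2$. Define $g_i$ from $\tilde q_i$ as in (5), and let $G_i\sim\Phi_{g_i}$. Run step 5 of Algorithm 1 with the scores $s_{g_i}(b_i)$ and no blocking.

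*Budget.* Consider the upper concave hull of the following points: the origin, the points $(u_j,u_jV_i(u_j))$ with $V_i(u_j)>\tau_i$, and the point $(\hat m_i,\hat m_i\tau_i)$. The score of $b_i$ is the positive part of the slope of the edge entering the first hull vertex after the origin whose price is at most $b_i$.

By regularity, all the points but the last already form a concave chain. So the hull is a prefix of that chain followed by one edge. Binary searches over $j$ find $\hat m_i$, the end of the chain, the end of the prefix, the edge for $b_i$, and the threshold payment. Each search uses $O(\log J)$ queries, and $|S|\le rk$.

*Revenue.* Truthfulness and Step 2 carry over with $h_i=g_i$. So the conditional revenue is at least $\mathbf EF(G)$. As in Step 3, $\mathbf EF(G\vee\tau)\ge(1-\epsilon)^2\mathbf EF(\Phi)$. It remains to replace the use of Lemma 3.4(a).

We claim that $\Pr[G_i\ge\tau_i]\ge\frac1{128}$ for $i\in S$. If $g_i$ vanishes above $\tau_i$, then $G_i=\tau_i$. Otherwise let $p=p_{g_i}(\tau_i)$ and $p'=(p+\tau_i)/2$. The optimality of $p$ and log-concavity give
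$$q_i(p)\ge\tilde q_i(p)\ge\tfrac12\tilde q_i(p')\ge\tfrac14q_i(p')\ge\tfrac14\sqrt{q_i(p)\,m_i}.$$
Thus $q_i(p)\ge m_i/16$ and $\tilde q_i(p)\ge m_i/32$. Moreover, $m_i\ge\tilde q_i(p)\ge\zeta_i/2$, so $\hat m_i\le4m_i$. The claim follows from (3).

The tight set $A=\{\tau>c\}$ splits into $r$ disjoint bases of $A$. Reveal them one at a time, keeping the elements with $G_i>c$. If the kept elements fall short of $\mathrm{rk}(A)$ by $d$, the next basis contains $d$ elements that would complete the span. So the expected shortfall shrinks by a factor $\frac{127}{128}$ in each round, and ends at most $\epsilon\,\mathrm{rk}(A)$. By submodularity and (1),
$$\mathbf EF(G\vee\tau)-\mathbf EF(G)\le\epsilon F(\tau)\le\epsilon\,\mathbf EF(G\vee\tau).$$
Lemma 3.3 and a rescaling of $\epsilon$ finish the proof. ∎

## 5 Lower Bounds

In this section, an auction is *$\epsilon$-optimal* for a family if it is truthful and meets the revenue guarantee of Theorem 3.1 for that family. Unless its value is specified, $\epsilon$ is below a small absolute constant.

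**Theorem 5.1.** *For one item and $\Delta=1$, an $\epsilon$-optimal post-bid auction needs budget $\Omega(n\epsilon^{-2})$ for $[0,1]$-bounded priors, $\Omega(nH\epsilon^{-2})$ for $[1,H]$-bounded priors, and $\Omega(n\epsilon^{-3})$ for regular priors.*

*Proof.* Given an auction with budget $N$, draw its coins and $N$ samples from every buyer in advance. This fixes a DSIC and IR mechanism. Its revenue loss is nonnegative, so by Markov's inequality it is $O(\epsilon)$-optimal with any desired constant probability. Guo et al. [6] show that learning such a mechanism takes the stated numbers of samples per buyer. ∎

**Theorem 5.2.** *Let $n\ge2k$ and $\Delta\in[0,1]$. There is a matroid of rank $k$ on which every $\epsilon$-optimal auction for $[0,1]$-bounded priors, or for $[1,H]$-bounded priors with $H\ge2$, has budget $\Omega((k+n\Delta)/\epsilon)$. If its calls do not depend on the bids, its budget is $\Omega\big(\frac nk(k+n\Delta)/\epsilon\big)$, even if the calls are adaptive.*

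*Proof.* We hide a small bump in the revenue curve, as in the single-buyer lower bounds of [8].

*The instance.* Let $m=\lfloor n/k\rfloor$. Split the buyers into $k$ parts of size at least $m$, and allow one winner per part. In each part, $m-1$ buyers are *live* and the rest have value zero. Let $n'=k(m-1)$, $\mu=1/(2m)$, and $\sigma=128\epsilon$. Then $\mu n'\ge k/4$.

The *null* prior is
$$V(u)=\begin{cases}\min\{1,(1-\sigma)\mu/(4u)\},&u\le\mu/2,\\ 1/4,&\mu/2<u\le\mu,\\ 0,&u>\mu.\end{cases}$$
The price $1/4$ earns $\mu/4$, and any higher price earns at most $(1-\sigma)\mu/4$.

Place $J=\lfloor1/(8\sigma)\rfloor$ disjoint windows of the form $(a,a+2\sigma\mu]$ in $(\mu/4,\mu/2]$. A *bumped* prior raises $V$ to $V(a)$ on one window. The price $V(a)$ then earns at least $(1-\sigma)(1+4\sigma)\mu/4\ge(1+\sigma)\mu/4$.

Independently, give each live buyer the null prior with probability $\frac12$, and otherwise a uniformly random bumped prior.

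*The loss.* Call a buyer active if its value is positive. For a live buyer $i$, let $E_i$ be the event that nobody else in its part is active. Then $\Pr[E_i]\ge\frac12$, whatever the priors.

In each part, one can truthfully run the auction that is optimal conditional on the set of active buyers, and no truthful auction earns more under that conditioning. So the total loss is at least the sum of the losses on the events that exactly one buyer in a part is active.

Let $y_i^0$ be the probability that $i$ wins with the bid $1/4$, given $E_i$ and given that its prior is null. Define $y_i^1$ in the same way for a bumped prior. Buyer $i$ faces a random threshold price. Rejecting the bid $1/4$ loses at least $\sigma\mu/4$ under the null prior, and accepting it loses at least as much under a bumped prior. The expected loss is therefore at least
$$\frac{\sigma\mu}{16}\sum_{i\text{ live}}(1-y_i^0+y_i^1). \tag{9}$$

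*The information.* Let $N_i$ be the expected number of calls about $i$ in the experiment defining $y_i^0$. Run the null and bumped experiments with the same bids, tapes, and coins. They agree unless a call about $i$ in the null run has its hidden quantile in the random window. Each call does so with probability at most $\xi=\min\{1/J,\,2\sigma\mu/\Delta\}$. Hence $y_i^0-y_i^1\le\xi N_i$.

Since (9) is at most $\epsilon k$, we obtain $\sum_iN_i\ge n'/(2\xi)$. The experiment defining $N_i$ occurs with probability at least $\mu/8$. So the budget is at least
$$\frac{\mu n'}{16\xi}=\Omega\Big(\frac{k+n\Delta}\epsilon\Big).$$
If the calls ignore the bids, only the conditioning on the null prior matters, and it has probability $\frac12$. The budget is then at least $n'/(4\xi)$, which is the second bound.

*Values in $[1,H]$.* Add 1 to every value. The optimal revenue rises by at least $k$, because each part has a buyer of value 1 who can take an unsold item. Subtracting 1 from all threshold prices, and rounding negative prices up to zero, turns an $\epsilon$-optimal auction into one that loses at most $2\epsilon k$ on the original instance. ∎

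The last theorem shows that regular priors, unlike MHR priors, force the seller to examine $\Omega(1/\epsilon)$ buyers. It also shows that the matroid assumption cannot simply be dropped.

**Theorem 5.3.** *For every $\Delta\in[0,1]$:*

*(a) With one item, regular priors, and $n\ge1/\epsilon$, an $\epsilon$-optimal auction needs budget $\Omega(1/\epsilon)$.*

*(b) There is a downward-closed environment with at most $k=O(\log n)$ winners in which losing at most $k/16$ on $[0,1]$-bounded priors needs budget $\Omega(n/\log n)$.*

*Proof.* Both parts use $K$ groups of buyers, with all winners required to come from one group. Any remaining buyers have value zero. The grouped buyers share a base prior, except in one uniformly random *special* group. There, each prior is a point mass at an independent draw from the base prior.

The bids are independent of which group is special. Compare the auction with the run in which all calls about grouped buyers are answered from the base prior. In that run, an auction with budget $N$ queries or serves the special group with probability at most $(N+1)/K$. Otherwise the two runs agree. So the special group is served with probability at most $(N+1)/K$.

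(a) Use $K=\lfloor1/(8\epsilon)\rfloor$ groups of size one, and the regular base prior $q(p)=1/p$ on $[1,2K]$. Its virtual value is zero except at the atom $2K$. The special buyer's virtual value is at least 1. With probability at least $\frac12$, no value equals $2K$. So the loss is at least $\frac12-\frac{N+1}K$. The allowed loss is at most $2K\epsilon\le\frac14$, and hence $N\ge K/4-1$.

(b) Use $K=\lfloor n/k\rfloor$ groups of size $k=\lceil32\ln n\rceil$. The base prior is uniform on $\{\frac12,1\}$, with virtual values 0 and 1. The special group has expected virtual welfare $3k/4$. By Hoeffding's bound [10], the best other group has expected virtual welfare at most $k/2+\sqrt{(k/2)\ln K}\le5k/8$. So the loss is at least $k/8-k(N+1)/K$, and hence $N\ge K/16-1$. ∎

## References

1. S. Chawla, H. Fu, and A. R. Karlin. Approximate revenue maximization in interdependent value settings. EC 2014.
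2. J. Chen, B. Li, Y. Li, and P. Lu. Bayesian auctions with efficient queries. arXiv:1804.07451, 2018.
3. R. Cole and T. Roughgarden. The sample complexity of revenue maximization. STOC 2014.
4. N. R. Devanur, Z. Huang, and C.-A. Psomas. The sample complexity of auctions with side information. STOC 2016.
5. S. Dobzinski, H. Fu, and R. Kleinberg. Optimal auctions with correlated bidders are easy. STOC 2011.
6. C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC 2019.
7. J. Hartline and S. Taggart. Sample complexity for non-truthful mechanisms. EC 2019.
8. Y. Hu, Z. Huang, Y. Shen, and X. Wang. Targeting makes sample efficiency in auction design. EC 2021.
9. Y. Jin, W. Tang, Y. Wang, and M. Zhang. Query-sample tradeoffs for revenue maximization. arXiv:2611.31982, 2026.
10. W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
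11. R. B. Myerson. Optimal auction design. *Mathematics of Operations Research* 6(1), 1981.
12. R. Paes Leme, B. Sivan, Y. Teng, and P. Worah. Pricing query complexity of revenue maximization. SODA 2023.
13. A. Ronen. On approximating optimal auctions. EC 2001.
14. T. Roughgarden and O. Schrijvers. Ironing in the dark. EC 2016.
15. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*, Chapters 39–42. Springer, 2003.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 2.3

Let $K=\lfloor1/\max\{\Delta,\zeta\}\rfloor$, and cut $[0,1]$ into $K$ equal cells. Each cell has length between $\Delta$ and $2\max\{\Delta,\zeta\}$. Let $J=\min\{K,\lceil4/\alpha\rceil\}$, and let $\Lambda=\lceil C\ln\frac1{\zeta\delta}\rceil$ for a large constant $C$.

From cell $j\le J$, take
$$N_j=\Lambda\Big\lceil\frac1{\alpha\zeta Kj}\Big\rceil$$
samples. Merge the remaining cells into consecutive blocks. The block that starts after cell $j$ has $\lfloor\alpha j/4\rfloor\ge1$ cells, or fewer at the end. Take one sample from each block. There are $O(\alpha^{-1}\log K)$ blocks, and summing the $N_j$ gives the stated number of calls.

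Weight each sample by the length of its interval divided by the number of samples from that interval. Let $\hat U(u)$ be the total weight of the samples with hidden quantile at most $u$. The total weight of the samples with value at least $p$ is observable, and it equals $\hat q(p)=\hat U(q(p))$.

Only the interval containing $u$ contributes to the error $\hat U(u)-u$. If that interval is a block, the error is at most $\alpha u/4$ in absolute value.

If it is cell $j\le J$, the error is a sum of independent centered terms, each bounded by
$$M=\frac1{KN_j}\le\frac{\min\{1/K,\ \alpha\zeta j\}}\Lambda\le\frac{\alpha u+\zeta}\Lambda.$$
The last inequality is clear for $j=1$. For $j\ge2$ we have $j/K\le2u$, so the minimum is at most $\sqrt{2\alpha\zeta u}$. The variance of the error is at most
$$M\Big(u-\frac{j-1}K\Big)\le\frac{Mu}j\le\frac{\alpha\zeta u}\Lambda\le\frac{(\alpha u+\zeta)^2}\Lambda.$$
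By Bernstein's inequality, the error exceeds $(\alpha u+\zeta)/32$ in absolute value with probability $e^{-\Omega(\Lambda)}$.

Take a union bound over the multiples of $\zeta/32$, and use the monotonicity of $\hat U$ and $\hat U(1)=1$. With probability at least $1-\delta$, we get $|\hat q-q|\le\alpha q/2+\zeta/8$ everywhere. On this event, $q'=(\hat q-\zeta/8)^+/(1+\alpha/2)$ satisfies
$$q'\le q\le\frac{q'}{1-\alpha}+\frac\zeta3.$$
Let $\tilde q=q'$ where $q'\ge\zeta/4$, and $\tilde q=0$ elsewhere. Wherever $\tilde q=0$ we have $q\le\zeta/2+\zeta/3<\zeta$, so the claimed bounds hold everywhere. ∎

### A.2 Proof of Lemma 3.3

Let $\mathbf D^{\le M}$ be $\mathbf D$ with values capped at $M$. Any auction earns on $\mathbf D^{\le M}$ at least what it earns under $\mathbf D$ from the profiles in $[0,M]^n$. Hence $\mathrm{Opt}(\mathbf D)\le\liminf_{M\to\infty}\mathrm{Opt}(\mathbf D^{\le M})$, and it suffices to compare $\mathbf D^\eta$ with $\mathbf D^{\le M}$ for large $M$.

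Let $\pi_i$ and $\pi_i^\eta$ be the profit functions of $D_i^{\le M}$ and $D_i^\eta$. For large $M$ we have $\pi_i^\eta\le\pi_i$. Suppose also that, for some $\beta\in[0,1]$ and $\gamma,d_i\ge0$,
$$\pi_i^\eta(c)\ge\beta\pi_i(c)-z_i(\gamma c+d_i)\qquad\text{for all }i\text{ and }c\ge0. \tag{10}$$
Apply Lemma 2.2, with $X$ the virtual values of $\mathbf D^{\le M}$ thinned at rate $\beta$, and $X'$ those of $\mathbf D^\eta$. By Lemma 2.1(c), $\Psi'(a)\le\gamma\Psi(a)+\langle z,d\rangle$. Since $\pi_{W_i^a}\le\pi_i$, we also have $\Psi(a)\le\mathrm{Opt}(\mathbf D^{\le M})$. Therefore
$$\mathrm{Opt}(\mathbf D^\eta)\ge(\beta-\gamma)\,\mathrm{Opt}(\mathbf D^{\le M})-\langle z,d\rangle.$$
It remains to verify (10) for each family.

**Bounded priors.** For both bounded families, each price loses at most $\epsilon z_i$ of profit. So (10) holds with $\beta=1$, $\gamma=0$, and $d_i=\epsilon$, and the loss is at most $\epsilon k$. For $[1,H]$-bounded priors we also have $\mathrm{Opt}(\mathbf D)\ge k$.

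**Regular priors.** Let $R(u)=uV_i(u)$ and $u_0=\epsilon z_i$. For $u\ge u_0$, the price $V_i(u)$ shows that $\pi_i^\eta(c)\ge(1-\epsilon)(R(u)-cu)^+$. For $u<u_0$, concavity and $R(1)\ge0$ give $R(u_0)\ge(1-\epsilon)R(u)$, so
$$\pi_i^\eta(c)\ge(1-\epsilon)(R(u_0)-cu_0)\ge(1-\epsilon)^2(R(u)-cu)-\epsilon z_ic.$$
Since $\pi_i(c)\le\sup_u(R(u)-cu)^+$, condition (10) holds with $\beta=(1-\epsilon)^2$, $\gamma=\epsilon$, and $d_i=0$.

**MHR priors.** Let $p_i$ maximize $p\,q_i(p)$. We may assume that this maximum is positive and that $M\ge p_i$. For $\lambda\in(0,1)$, log-concavity and optimality give $\lambda q_i(p_i)^\lambda\le\lambda q_i(\lambda p_i)\le q_i(p_i)$. Letting $\lambda\uparrow1$ yields the standard bound $q_i(p_i)\ge1/e$.

For a margin $y>p_i$, log-concavity gives $q_i(c+y)\,q_i(p_i)\le q_i(c+p_i)\,q_i(y)$. Together with $y\,q_i(y)\le p_i\,q_i(p_i)$, this implies
$$y\,q_i(c+y)\le p_i\,q_i(c+p_i).$$
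So margins above $p_i$ are never needed, and (10) holds with $\beta=1$, $\gamma=0$, and $d_i=\epsilon p_i\le e\epsilon\,\pi_i(0)$. Finally, (1) and (2) give $\sum_iz_i\pi_i(0)\le\mathrm{Opt}(\mathbf D^{\le M})$. The relative loss is therefore at most $e\epsilon<3\epsilon$. ∎
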